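# DISTANCE DENOISING ON SURFACES WITHOUT VOLUME GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for denoising latent distances deteriorate as small balls lose mass. We show that, in mean square, this dependence disappears on surfaces. Sample $n$ points from any measure on a compact surface with any geodesic metric of diameter at most one. Observe each pair with probability $s$, through a known bi-Lipschitz link and subgaussian noise, and put $N=sn\ge4$. The distance matrix can then be estimated with mean squared error $O(\log^2N/N)$, where the constant depends on the space only through its genus. For Gaussian noise this is optimal up to one logarithm. When $N\ge\log^2n$, a convex program attains $O(\log N/\sqrt N)$. For $s=1$ and worst-case bounded noise, this exponent is optimal in polynomial time under the planted clique hypothesis. For compact connected polyhedra of dimension at least two, we obtain a dichotomy: the Gaussian minimax risk over all such metrics and measures is either nearly parametric or bounded away from zero, and topology decides which.

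## 1 INTRODUCTION

Suppose each pair of hidden points yields at most one noisy observation, whose mean depends on their distance. Anonymous (2026) and Huang et al. (2026b) denoise such data in a general metric measure space by averaging over small balls. If balls of radius $r$ have mass at least $\phi(r)$, they recover distances to accuracy $O(r)$ once $sn\phi(r)r^2$ exceeds a power of $\log n$. For $\phi(r)=r^\alpha$, the error is about $(sn)^{-1/(\alpha+2)}$. The first paper asks which weak assumptions improve this rate without bringing smoothness back.

For mean squared error, a topological assumption suffices. Knowing that a geodesic space is a surface says nothing about its curvature, doubling constant or Hausdorff dimension. The Brownian map, for example, is a topological sphere of dimension four (Le Gall & Paulin, 2008). Nevertheless, up to logarithms, distances on such a space can be estimated as accurately as distances on a line segment.

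**Central question.** If only the topology of the latent space is known, how well can its distances be denoised, and how well in polynomial time?

**Contributions.** The results concern geodesic spaces of diameter at most one, a known bi-Lipschitz link, and mean squared error.

1. **Surfaces have a nearly parametric rate.** The minimax risk under Gaussian noise lies between $c\log N/N$ and $C\log^2N/N$.
2. **Polynomial time attains half the exponent.** A convex program has risk $O(\log N/\sqrt N)$ when $N\ge\log^2n$. For $s=1$ and bounded noise, a better exponent would solve planted clique.
3. **Among polyhedra the assumption is necessary.** Once three sheets meet along an edge, no estimator is uniformly consistent. This covers every compact polyhedron of dimension three or more.
4. **Surface metrics compress.** About $n\log^2n$ bits describe the distances among $n$ points with mean squared error $O(\log n/n)$.

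**Why the loss is an average.** Topology cannot improve the worst-case uniform rate. The equilateral spaces in the uniform lower bound of Huang et al. (2026b) are leaf sets of stars, and stars are planar. Averaging the loss is also not enough by itself, as the third result shows.

**Paper organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 describes the estimators. Sections 5 and 6 cover earlier work and open questions. The appendices contain the proofs.

## 2 PROBLEM FORMULATION AND COMPRESSION PRINCIPLE

### 2.1 Observations and loss

Let $(\mathcal M,d)$ be a compact geodesic space of diameter at most one. Let $X_1,\dots,X_n$ be independent samples from a Borel probability measure $\mu$, which need not have full support. Put $D_{uv}=d(X_u,X_v)$. For $u<v$ we observe

$$Z_{uv}=Z_{vu}=B_{uv}\widetilde Z_{uv},\qquad \mathbb E[\widetilde Z_{uv}\mid X]=p(D_{uv}).$$

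The masks $B_{uv}\sim\mathrm{Bernoulli}(s)$ are independent of each other and of everything else. Given $X$, the variables $\widetilde Z_{uv}-p(D_{uv})$ are independent and $\sigma$-subgaussian. *Gaussian noise* means that they are standard normal. Soft random geometric graphs are another special case.

The link is decreasing and satisfies

$$\ell_p|a-b|\le|p(a)-p(b)|\le L_p|a-b|,\qquad a,b\in[0,1],$$

with $\ell_p>0$. An increasing link reduces to this case by negating the data. The estimator knows $p$, $s$ and $\sigma$. We write $N=sn$. The *risk* of an estimator $\widehat D$ is $n^{-2}\,\mathbb E\|\widehat D-D\|_F^2$.

### 2.2 Topological scope

**Definition 2.1 (Genus).** A space has *genus at most $g$* if every finite graph that embeds topologically in it also embeds in a closed surface of Euler genus at most $g$.

Compact surfaces, metric trees and planar fractals all have finite genus.

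A *polyhedron* is the space of a finite connected simplicial complex. It is *branched* if it has dimension at least three or if some edge lies in at least three triangles. For a polyhedron $T$, let $\mathfrak M(T)$ be the class of all pairs $(d,\mu)$, where $d$ is a geodesic metric of diameter at most one inducing the topology of $T$, and $\mu$ is a Borel probability measure.

### 2.3 Boundary profiles

A *geodesic disc* is a geodesic space $(\Delta,\rho)$ homeomorphic to the closed disc. The *profile* of $z\in\Delta$ is the function

$$a_z(t)=\rho(z,t),\qquad t\in\partial\Delta.$$

A path leaving the disc must cross its boundary. Two points whose profiles differ by a constant are therefore interchangeable as seen from outside, after correcting for that constant. They may be far apart.

We prove that $O((\Lambda/\delta)^2)$ profiles approximate all the others within $\delta$, modulo constants, whenever the boundary has length at most $\Lambda$. The metric in the interior is arbitrary. This count takes the place of the volume-dependent count $1/\phi(r)$.

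### 2.4 Description length and target scale

Cutting a surface along a short graph separates $m$ sample points into two groups. Profiles describe the distances between the groups to accuracy $O(1/k)$ using $O((m+k^2)\log k)$ bits. At $k=\sqrt m$, both the total squared error and the number of bits are nearly linear in $m$. Recursing on the two groups costs one more logarithm.

## 3 GUARANTEES, COMPUTATION, AND LIMITS

### 3.1 Upper bounds: from compression to distances

**Theorem 3.1 (Compression).** There is an absolute constant $C$ with the following property. For $g\ge0$ and $2\le K\le n$, there is a family $\mathcal Q$ of symmetric $n\times n$ matrices, depending only on $n,K,g$, with
$$\log|\mathcal Q|\le Cn\log^2K.$$
If $D$ is the distance matrix of any $n$ points in a geodesic space of diameter at most one and genus at most $g$, then some $Q\in\mathcal Q$ satisfies
$$\frac{\|Q-D\|_F^2}{n^2}\le C(g+1)^2\frac{\log K}{K},\qquad \operatorname{rank}Q\le CK\log K.$$

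In the remaining statements, constants depend only on $p$, $\sigma$, and $g$ or $T$.

**Theorem 3.2 (Denoising).** In the model of Section 2.1, suppose $\mathcal M$ has genus at most $g$ and $N\ge4$.

1. An estimator that knows $g$ has risk at most $C\log^2N/N$.
2. If $N\ge\log^2n$, a polynomial-time estimator that does not know $g$ has risk at most $C\log N/\sqrt N$.

Both bounds hold conditionally on every configuration $X_1,\dots,X_n$.

By Markov's inequality, the first estimator errs by more than $r$ on an expected fraction at most $C\log^2N/(Nr^2)$ of the pairs. Almost all distances are thus recovered to accuracy $r$ when

$$snr^2\gg\log^2(sn).$$

The factor $\phi(r)$ is absent, and $sn$ may grow arbitrarily slowly.

### 3.2 Statistical and computational limitations

We use the planted clique hypothesis in the form with binomial clique size.

**Hypothesis PC.** Fix any $\gamma\in(0,1/2)$. Plant a clique in $G(n,1/2)$ on a set containing each vertex independently with probability $1/\lceil n^{1/2+\gamma}\rceil$. No randomized polynomial-time test distinguishes this graph from $G(n,1/2)$ with both error probabilities tending to zero.

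**Theorem 3.3 (Lower bounds).** Let $T$ be a polyhedron of dimension at least two, and fix a link as in Section 2.1.

1. Under Gaussian noise and for all sufficiently large $N$, every estimator has risk at least $c\log N/N$ on some member of $\mathfrak M(T)$.
2. Let $s=1$, and let an observation at distance $t$ equal $p(t)\pm(p(0)-p(t))$ with a uniform random sign. Under Hypothesis PC, for each $\varepsilon>0$, no randomized polynomial-time estimator has risk at most $n^{-1/2-\varepsilon}$ throughout $\mathfrak M(T)$ for all large $n$.
3. If $T$ is branched, then under Gaussian noise, for all $n\ge2$ and all $s$, every estimator has risk at least $c$ on some member of $\mathfrak M(T)$.

**Corollary 3.4 (Dichotomy).** Let $T$ be a polyhedron of dimension at least two, and let $R$ be the minimax risk over $\mathfrak M(T)$ under Gaussian noise. If $T$ is branched, then $R\ge c$. Otherwise $T$ has finite genus and, for large $N$,
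$$c\,\frac{\log N}{N}\le R\le C\,\frac{\log^2N}{N}.$$

**Table 1.** Squared error for $s=1$, with logarithms omitted. The first two rows control the stronger, uniform loss.

| Method | Assumption | Loss | Squared error |
|---|---|---|---|
| Cluster averaging (Anonymous, 2026) | $\phi(r)\gtrsim r^\alpha$ | uniform | $n^{-2/(\alpha+2)}$ |
| Ring averaging (Huang et al., 2026a) | regular Riemannian surface, $\phi(r)\gtrsim r^2$ | uniform | $n^{-4/7}$ |
| Block least squares (Gao et al., 2015), applied to a net | $\phi(r)\gtrsim r^\alpha$, $\alpha\ge1$ | mean | $n^{-2/(\alpha+1)}$ |
| Theorem 3.2(1) | bounded genus | mean | $n^{-1}$ |
| Theorem 3.2(2), polynomial time | bounded genus | mean | $n^{-1/2}$ |

## 4 ESTIMATORS AND PROOF LOGIC

Put $Y_{uv}=Z_{uv}/s$ for $u\ne v$, and $Y_{uu}=p(0)$. Scalar functions act on matrices entrywise.

### 4.1 Least squares over short descriptions

Take the family in Theorem 3.1 with $K=N$, and clip all entries to $[0,1]$. The first estimator minimizes $\|Y-p(A)\|_F$ over the resulting matrices $A$. The search is exhaustive.

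### 4.2 A convex program

Extend $p$ to $\mathbb R$ with slope $-\ell_p$ outside $[0,1]$, and let $\Psi'=-p$. With $\lambda=C\sqrt{n/s}$, define

$$\widehat A=\arg\min_{A\in\mathbb R^{n\times n}}\ \sum_{u,v}\big[\Psi(A_{uv})+Y_{uv}A_{uv}\big]+\lambda\|A\|_*,\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. The second estimator is $\widehat A$ clipped to $[0,1]$.

### 4.3 Where the surface enters

Topology is used three times. A surface can be cut into a disc along a short separating graph. In a disc, paths with alternating boundary endpoints must meet, so a difference of two profiles rises once and falls once around the boundary. Finally, bisectors in a disc are connected. This lets us refine an approximation of a profile with an additive loss at each scale, where a multiplicative loss would spoil the exponent.

## 5 RELATION TO PRIOR WORK

The model comes from Anonymous (2026) and Huang et al. (2026b). Huang et al. (2026a) use curvature bounds to improve the uniform rate. Fefferman et al. (2025) allow an unknown link on geodesic spaces satisfying volume and witness conditions. These rates depend on a volume exponent, as do those obtained from graphon estimation (Gao et al., 2015; Xu, 2018). Xu's spectral rate for Lipschitz kernels in dimension two has the exponent of Theorem 3.2(2), which holds here whatever the volume growth.

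The cutting argument uses shortest-path separators and portals (Thorup, 2004) and the tree–cotree decomposition (Eppstein, 2003). Thorup's descriptions use about $n/\varepsilon$ words at accuracy $\varepsilon$, which would give squared error about $n^{-2/3}$. Exact descriptions of weighted planar metrics can need nearly $n^2$ bits (Gavoille et al., 2004).

Li & Parter (2019) bounded the number of distance patterns to a face of length $k$ in an unweighted planar graph by $O(k^3)$, and gave polynomial-size approximations for weighted graphs. Mozes et al. (2022) encoded patterns through their differences. Fredslund-Hansen et al. (2026) proved the tight unweighted bound $O(k^2)$. Proposition B.4 is a metric counterpart of that bound. Its form was also suggested by weakly separated set systems (Leclerc & Zelevinsky, 1998) and by the area argument of Ivanov (2002).

The analysis of (1) follows standard nuclear-norm arguments (Koltchinskii et al., 2011). Theorem 3.3(1) is a block-model argument. The reduction in Theorem 3.3(2) adds decoy cliques, as in Kothari et al. (2023). Luo & Gao (2024) give related low-degree bounds for graphons.

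## 6 OPEN QUESTIONS

1. Which power of the logarithm is correct in Corollary 3.4?
2. Does the nearly parametric rate hold whenever a fixed graph minor is excluded?
3. Is $N^{-1/2}$ also the polynomial-time limit when $s\to0$?

## REFERENCES

Anonymous. Latent distance denoising in metric measure spaces. Manuscript under review, 2026.

G. Atneosen. *On the embeddability of compacta in n-books.* PhD thesis, Michigan State University, 1968.

A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

D. Eppstein. Dynamic generators of topologically embedded graphs. *SODA*, 2003.

C. Fefferman, J. Marty, and K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025, 2025.

V. Fredslund-Hansen, S. Mozes, and O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187, 2026.

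C. Gao, Y. Lu, and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.

C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *J. Algorithms* 53, 2004.

H. Huang, P. Jiradilok, and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026a.

H. Huang, P. Jiradilok, and E. Mossel. Denoising distances in metric measure spaces. arXiv:2606.18301, 2026b.

S. Ivanov. On two-dimensional minimal fillings. *St. Petersburg Math. J.* 13, 2002.

V. Koltchinskii, K. Lounici, and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

P. Kothari, S. Vempala, A. Wein, and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023.

B. Leclerc and A. Zelevinsky. Quasicommuting families of quantum Plücker coordinates. *AMS Transl.* 181, 1998.

J.-F. Le Gall and F. Paulin. Scaling limits of bipartite planar maps are homeomorphic to the 2-sphere. *GAFA* 18, 2008.

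J. Li and M. Parter. Planar diameter via metric compression. *STOC*, 2019.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52, 2024.

B. Mohar and C. Thomassen. *Graphs on Surfaces.* Johns Hopkins University Press, 2001.

S. Mozes, N. Wallheimer, and O. Weimann. Improved compression of the Okamura–Seymour metric. arXiv:2202.05127, 2022.

M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51, 2004.

J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

## A FROM A SPACE TO A DISC

Constants in Appendices A–C are absolute. Fix points $x_1,\dots,x_n$ as in Theorem 3.1, and put $\Lambda=16(g+1)$.

**Lemma A.1 (A finite graph).** The points lie in a finite connected graph $G$, embedded in $\mathcal M$, whose path metric agrees with $d$ on them. Every point of $G$ is within path distance two of $x_1$.

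*Proof.* We add one geodesic for each pair. Suppose the geodesics already chosen form a finite graph, and take any geodesic for the next pair. Follow it until it first meets an earlier geodesic $\gamma$. Replace its portion from there to its last point on $\gamma$ by the corresponding subarc of $\gamma$, which has the same length. The remaining portion does not return to $\gamma$. Repeat on that portion with the other earlier geodesics.

The result is a geodesic consisting of finitely many old subarcs and finitely many arcs whose interiors avoid the old graph. The union is therefore again a finite graph. Each of its points is within one of some $x_u$, hence within two of $x_1$. ∎

**Lemma A.2 (Separating cut).** Let $U\subseteq[n]$ with $|U|\ge2$. There exist

- a partition $U=U'\sqcup U''$ with both parts of size at most $2|U|/3$;
- a geodesic disc $\Delta$ with boundary length at most $\Lambda$;
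- points $z_u\in\Delta$, for $u\in U$, within distance two of $\partial\Delta$;
- a function $b:\partial\Delta\times\partial\Delta\to[0,\Lambda]$ that is 1-Lipschitz in each variable,

such that for $u\in U'$ and $v\in U''$,
$$D_{uv}=\min_{t,t'\in\partial\Delta}\{a_{z_u}(t)+b(t,t')+a_{z_v}(t')\}.\tag{2}$$

*Proof.* **The cut.** Take $G$ from Lemma A.1, with every $x_u$ a vertex. If $G$ is a single point, attach an edge of length one. A connected graph that embeds in a surface has a cellular embedding in a closed surface $\Sigma$ of no larger Euler genus (Mohar & Thomassen, 2001). Fix such an embedding. Add diagonals of length four, allowing loops and parallel edges, until each face has at most three corners. Distances between vertices are unchanged.

Let $\mathsf T$ be a shortest-path tree rooted at $x_1$. Its root paths have length at most two. The duals of the edges outside $\mathsf T$ connect all faces, so they contain a spanning tree $\mathsf T^*$ of the dual graph. Let $E_0$ be the set of edges used by neither tree. Euler's formula gives $|E_0|\le g$.

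Assign each $u\in U$ to a face incident with $x_u$. Choose a centroid $f$ of $\mathsf T^*$, so that each component of $\mathsf T^*-f$ receives at most $|U|/2$ indices. Let $\Gamma$ consist of $E_0$ and the root paths of

- the endpoints of $E_0$,
- the corners of $f$, and
- one vertex other than the root.

Then $\Gamma$ is connected, has an edge, and has length at most $4g+2(2g+4)=\Lambda/2$.

**Separation.** Let $R$ be a component of $\mathsf T^*-f$, attached to $f$ across an edge $e$. The edges with exactly one side in $R$ form an even subgraph of $\mathsf T\cup E_0\cup\{e\}$. This subgraph is the sum modulo two of the fundamental cycles of its non-tree edges, so all its vertices lie in $\Gamma$. Hence the faces around a vertex outside $\Gamma$ are either all in $R$ or all outside $R$.

Such a vertex is not a corner of $f$, and adjacent vertices share a face. It follows that the faces incident with any one component of $G-V(\Gamma)$ lie in a single $R$. That component therefore contains $x_u$ for at most $|U|/2$ indices $u\in U$.

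Group the indices by component, making each index with $x_u\in\Gamma$ a group of its own. If some group has size at least $|U|/3$, call it $U'$. Otherwise merge groups until their union $U'$ first reaches that size. Both $U'$ and $U''=U\setminus U'$ have size at most $2|U|/3$, and every path in $G$ between their points meets $\Gamma$.

**The disc.** Gluing the faces only across $\mathsf T^*$ gives a disc whose boundary traverses each edge of $\mathsf T\cup E_0$ twice. The graph $\Gamma$ is obtained from $\mathsf T\cup E_0$ by deleting pendant edges one at a time. Each deletion glues together two adjacent sides of the disc. Other sides remain, so the result is again a disc. Thus cutting $\Sigma$ along $\Gamma$ gives a disc $\Delta$ with boundary length at most $\Lambda$.

Give each face the metric of a round hemisphere whose equator is its boundary walk. A hemisphere offers no shortcut between points of its equator, so $G$ embeds isometrically in $\Sigma$. The induced length metric makes $\Delta$ a geodesic disc, and the gluing map $\pi:\Delta\to\Sigma$ is 1-Lipschitz.

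Choose $z_u\in\pi^{-1}(x_u)$ and put $b(t,t')=d_\Sigma(\pi t,\pi t')$. The root path from $x_u$ lifts to $\Delta$ until it meets $\Gamma$, so $z_u$ is within two of the boundary. The triangle inequality gives "$\le$" in (2). For "$\ge$", take a shortest path in $G$ from $x_u$ to $x_v$, and lift its portions before the first visit and after the last visit to $\Gamma$. ∎

## B COVERING BOUNDARY PROFILES

Let $(\Delta,\rho)$ be a geodesic disc, and write $\operatorname{osc}_Sf=\max_Sf-\min_Sf$. We use two classical facts about the closed disc:

- Two paths whose endpoints alternate on the boundary intersect.
- If two closed connected sets cover the disc, their intersection is connected (unicoherence).

The triangle inequality also gives the following monotonicity property.

**(M)** The function $\rho(\cdot,x)-\rho(\cdot,y)$ is nonincreasing along every geodesic directed to $x$. Hence each of its nonempty sublevel sets, strict or not, contains $x$ and is path connected.

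### B.1 Two geometric lemmas

**Lemma B.1 (No alternation).** Let $f=a_x-a_y$. There are no boundary points $t_1,t_2,t_3,t_4$ in cyclic order with $\max\{f(t_1),f(t_3)\}<\min\{f(t_2),f(t_4)\}$.

*Proof.* Otherwise choose $\theta$ strictly between these two numbers. Extend $f$ to $\Delta$ as $\rho(\cdot,x)-\rho(\cdot,y)$. By (M), a path in $\{f<\theta\}$ joins $t_1$ to $t_3$, and a path in $\{f>\theta\}$ joins $t_2$ to $t_4$. These paths are disjoint, a contradiction. ∎

For distinct boundary points $t,m,t'$, define
$$\Phi(z)=\big(a_z(m)-a_z(t),\ a_z(m)-a_z(t')\big).$$

**Lemma B.2 (Interpolation).** If both coordinates of $\Phi(z_1)-\Phi(z_0)$ exceed $\tau>0$, then $\Phi(z)=\Phi(z_0)+(\tau,\tau)$ for some $z\in\Delta$.

*Proof.* Write $\Phi-\Phi(z_0)=(\xi,\xi')$. Up to a constant, $\xi-\xi'$ equals $\rho(\cdot,t')-\rho(\cdot,t)$. The closed sets $\{\xi\le\xi'\}$ and $\{\xi\ge\xi'\}$ cover $\Delta$, and both contain $z_0$. By (M) they are connected and contain $t'$ and $t$, respectively. Thus $E=\{\xi=\xi'\}$ is connected.

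By symmetry, assume $\xi(z_1)\le\xi'(z_1)$. A geodesic from $z_1$ to $t$ then meets $E$. By (M), $\xi$ is nondecreasing along it, so $\xi>\tau$ somewhere on $E$. Also $z_0\in E$ and $\xi(z_0)=0$. Since $E$ is connected, $\xi$ takes the value $\tau$ on it. ∎

### B.2 Refinement with additive loss

**Lemma B.3 (Adding one boundary point).** Let $m$ lie in an open boundary arc $I$ with distinct endpoints $t,t'$, and suppose $\rho(m,t),\rho(m,t')\le\ell$. For each $\eta>0$ there is a set $\mathcal N\subseteq\Delta$ of size at most $(1+2\ell/\eta)^2$ with the following property. For all $z,y\in\Delta$ and every finite $S$ with $\{t,t'\}\subseteq S\subseteq\partial\Delta\setminus I$, some $y'\in\mathcal N\cup\{y\}$ satisfies
$$\operatorname{osc}_{S\cup\{m\}}(a_z-a_{y'})\le\operatorname{osc}_S(a_z-a_y)+5\eta.$$

*Proof.* The image of $\Phi$ lies in $[-\ell,\ell]^2$. Divide this square into $\lceil2\ell/\eta\rceil^2$ equal cells. Let $\mathcal N$ contain one preimage from each cell that meets the image.

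If $(a_z-a_y)(m)$ is within $4\eta$ of the interval spanned by the values at $t$ and $t'$, take $y'=y$. Otherwise label $\{z_0,z_1\}=\{z,y\}$ so that $h=a_{z_1}-a_{z_0}$ satisfies
$$\kappa:=h(m)-\max\{h(t),h(t')\}>4\eta.$$
Note that $\kappa$ is the smaller coordinate of $\Phi(z_1)-\Phi(z_0)$. Put $\tau=2\eta$ if $z=z_0$, and $\tau=\kappa-2\eta$ if $z=z_1$. Lemma B.2 gives $y'\in\mathcal N$ with
$$\|\Phi(y')-\Phi(z_0)-(\tau,\tau)\|_\infty\le\eta.\tag{3}$$

Set $h_0=a_{y'}-a_{z_0}$ and $h_1=a_{z_1}-a_{y'}$, so that $h=h_0+h_1$. Let $M_i=\max\{h_i(t),h_i(t')\}$. By (3),
$$|h_0(m)-M_0-\tau|\le\eta,\qquad |h_1(m)-M_1-(\kappa-\tau)|\le\eta.\tag{4}$$
In particular $h_i(m)>M_i$ for both $i$. A point $w\in S$ with $h_i(w)>M_i$ would make $t,m,t',w$ violate Lemma B.1. Hence $\max_Sh_i=M_i$.

Equation (3) also gives $|h_0(t)-h_0(t')|\le2\eta$. Evaluating $h$ at the endpoint where $h_1$ equals $M_1$ shows that $M_0+M_1\le\max_Sh+2\eta$. On $S$ we have $h_i=h-h_{1-i}\ge\min_Sh-M_{1-i}$. Therefore
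$$\operatorname{osc}_Sh_i\le M_0+M_1-\min_Sh\le\operatorname{osc}_Sh+2\eta.$$

Take the index $i$ with $z=z_i$. Then $h_i=\pm(a_z-a_{y'})$, and (4) gives $0<h_i(m)-M_i\le3\eta$. Adding $m$ thus raises the oscillation by at most $3\eta$. ∎

**Proposition B.4 (Quadratic covering).** Suppose $\partial\Delta$ has length at most $\Lambda$, and let $0<\delta\le\Lambda$. There is a set $\mathcal N\subseteq\Delta$ of size at most $C(\Lambda/\delta)^2$ such that every $z\in\Delta$ has some $y\in\mathcal N$ with $\operatorname{osc}_{\partial\Delta}(a_z-a_y)\le\delta$.

*Proof.* Put $\eta=\delta/100$ and $\eta_j=2^{-j/4}\eta$. Let $S_1\subset S_2\subset\cdots$ be sets of $2,4,\dots$ equally spaced boundary points. Let $J$ be the least integer with $2^{-J}\Lambda\le\eta$.

Oscillation on $S_1=\{t,t'\}$ depends only on the numbers $a_z(t)-a_z(t')\in[-\Lambda/2,\Lambda/2]$. So at most $1+\Lambda/\eta$ points approximate every profile on $S_1$ within oscillation $\eta$. Put them in $\mathcal N$.

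For $1\le j<J$ and each $m\in S_{j+1}\setminus S_j$, also include the set from Lemma B.3. Use the two neighbours of $m$ in $S_j$, the bound $\ell=2^{-j-1}\Lambda$, and the accuracy $\eta_j$. These sets have total size at most
$$\sum_{j<J}2^j\big(1+2^{-3j/4}\Lambda/\eta\big)^2\le C(\Lambda/\eta)^2.$$

Fix $z$. Suppose $y\in\mathcal N$ has been chosen at level $j$, and let $f=a_z-a_y$. By Lemma B.1, at most one point of $S_{j+1}$ has $f>\max_{S_j}f$, because two such points would alternate with two points of $S_j$. Likewise at most one has $f<\min_{S_j}f$. Removing these points from $S_{j+1}$ leaves oscillation $\operatorname{osc}_{S_j}f$. Restore them one at a time using Lemma B.3. This gives $y'\in\mathcal N$ with
$$\operatorname{osc}_{S_{j+1}}(a_z-a_{y'})\le\operatorname{osc}_{S_j}(a_z-a_y)+10\eta_j.$$

At level $J$ the oscillation is at most $\eta+10\sum_{j\ge1}\eta_j\le54\eta$. Differences of profiles are 2-Lipschitz, and every boundary point is within $\eta/2$ of $S_J$. Passing to the whole boundary therefore adds at most $2\eta$. ∎

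## C COMPRESSION AND PROOF OF THEOREM 3.1

**Lemma C.1 (One block).** Let $k=2^I\ge2$. Given $U',U'',k$ and $g$, the block (2) has a description of $C(|U|+k^2)\log k$ bits. A fixed decoder turns this description into a matrix of rank at most $Ck^2$ with entrywise error at most $C\Lambda/k$.

*Proof.* Put $\varepsilon=\Lambda/k$, and let $S$ consist of $k$ equally spaced boundary points. Restricting (2) to $t,t'\in S$ changes it by at most $2\varepsilon$. Fix $t_0\in S$ and write $\bar a_z=a_z-a_z(t_0)$. Then $\|\bar a_z-\bar a_y\|_\infty\le\operatorname{osc}_{\partial\Delta}(a_z-a_y)$.

**Profiles.** For $0\le i\le I$, take a set $\mathcal N_i$ from Proposition B.4 at accuracy $2^i\varepsilon$. Its size is at most $Ck^24^{-i}$, and repetitions let us fix the size in advance. The set $\mathcal N_I$ can be a single point, because every difference of profiles has oscillation at most $\Lambda$. Record its normalized profile on $S$ to accuracy $\varepsilon$, using $Ck\log k$ bits.

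For $i<I$ and $y\in\mathcal N_i$, record the index of a parent $y^+\in\mathcal N_{i+1}$ with $\|\bar a_y-\bar a_{y^+}\|_\infty\le2^{i+1}\varepsilon$. For each multiple $\theta$ of $2^{-i/2}\varepsilon$ in $[-2^{i+1}\varepsilon,2^{i+1}\varepsilon]$, record the set
$$\{t\in S:\bar a_y(t)-\bar a_{y^+}(t)\ge\theta\}.$$
By Lemma B.1 this set is a cyclic interval, so it takes $C\log k$ bits. There are at most $C2^{3i/2}$ thresholds, and together the sets determine the difference on $S$ within $2^{-i/2}\varepsilon$. The total cost is at most
$$\sum_{i<I}Ck^24^{-i}\,2^{3i/2}\log k\le Ck^2\log k.$$
Summing along parents recovers $\bar a_y$ on $S$ within $C\varepsilon$ for every $y\in\mathcal N_0$.

**Points and boundary distances.** For each $u\in U$, record an index $y(u)\in\mathcal N_0$ with $\|\bar a_{z_u}-\bar a_{y(u)}\|_\infty\le\varepsilon$. Also record a multiple $\alpha_u$ of $\varepsilon$ within $\varepsilon$ of $a_{z_u}(t_0)\in[0,\Lambda+2]$. This takes $C|U|\log k$ bits. Finally record $b$ on $S\times S$ to accuracy $\varepsilon$, using $Ck^2\log k$ bits.

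**Decoding.** Substitute the recorded quantities into (2), minimizing over $S\times S$. The error is at most $C\varepsilon$. The resulting entries have the form $\alpha_u+\alpha_v+F(y(u),y(v))$, so the rank is at most $|\mathcal N_0|+2$. ∎

*Proof of Theorem 3.1.* Starting from $[n]$, split every set $U$ with $|U|>n/K$ by Lemma A.2. There are at most $C\log K$ levels. For a split set, let $k_U$ be the least power of two that is at least $\sqrt{K|U|/n}$. Then
$$2\le k_U\le2\sqrt{K|U|/n}.$$
Fill the block $U'\times U''$ of $Q$ using Lemma C.1 with $k=k_U$, and fill its transpose symmetrically. Inside each unsplit set, put $Q=0$.

The sets at one level are disjoint, so $\sum_Uk_U^2\le4K$ at that level. The level therefore contributes rank at most $CK$. Since $K\le n$, it uses at most $Cn\log K$ bits, including one bit per index to record the splits. Its squared error is at most
$$\sum_UC|U|^2\frac{\Lambda^2}{k_U^2}\le C\Lambda^2\frac nK\sum_U|U|\le C\Lambda^2\frac{n^2}K.$$
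The unsplit sets contribute squared error at most $n^2/K$ in total.

Sum these bounds over the levels. Let $\mathcal Q$ be the set of matrices decoded from valid descriptions of at most $Cn\log^2K$ bits. ∎

## D FROM COMPRESSION TO DISTANCES

Condition on $X$ and put $W=Y-p(D)$. This matrix is symmetric, has zero diagonal, and has independent centered entries above the diagonal.

*Proof of Theorem 3.2(1).* For $|\theta|\le1$, subgaussianity gives $\mathbb Ee^{\theta\widetilde Z_{uv}}\le1+\theta p(D_{uv})+C\theta^2$. Also $\mathbb Ee^{\tau Y_{uv}}=1-s+s\,\mathbb Ee^{(\tau/s)\widetilde Z_{uv}}$. Hence
$$\mathbb Ee^{\tau W_{uv}}\le e^{C\tau^2/s},\qquad|\tau|\le s.\tag{5}$$

For each clipped candidate $A$, put
$$H_A=p(A)-p(D),\qquad V_A=2\langle W,H_A\rangle-\tfrac12\|H_A\|_F^2.$$
The entries of $H_A$ are bounded by $L_p$. For a sufficiently small constant $c$, (5) therefore gives $\mathbb Ee^{csV_A}\le1$. By Jensen's inequality, $\mathbb E\max_AV_A\le(cs)^{-1}\log|\mathcal Q|$.

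Let $A_*$ be the clipped approximant from Theorem 3.1. Clipping does not increase its error. Since $\widehat D$ fits $Y$ at least as well as $A_*$ does,
$$\tfrac12\|H_{\widehat D}\|_F^2\le\|H_{A_*}\|_F^2-2\langle W,H_{A_*}\rangle+\max_AV_A.$$
Take expectations and use both slopes of $p$. With $K=N$, we obtain
$$\mathbb E\|\widehat D-D\|_F^2\le C\Big(\frac{n^2\log N}N+\frac{n\log^2N}s\Big)\le Cn^2\frac{\log^2N}N.\qquad∎$$

*Proof of Theorem 3.2(2).* **Noise.** We use the following bound of Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). Let $M$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. If the entries are bounded by $v_*$ and each row has total variance at most $v^2$, then
$$\Pr\{\|M\|>Cv+t\}\le ne^{-t^2/(Cv_*^2)}.$$

Truncate each $\widetilde Z_{uv}$ at $C\sqrt{\log n}$. With probability at least $1-n^{-2}$ no entry changes, and each mean moves by at most $n^{-2}$. Apply the bound with $v=C\sqrt{n/s}$, $v_*=C\sqrt{\log n}/s$ and $t=C\log n/s$. Since $sn\ge\log^2n$, we get $\|W\|\le\lambda$ with probability at least $1-2n^{-2}$. Work on this event.

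**Error.** Take $Q$ from Theorem 3.1 with $K=\sqrt N$, and let $R$ be its rank. Put $H=\widehat A-Q$, $e=\|\widehat A-D\|_F$ and $\beta=\|Q-D\|_F$. The optimality condition for (1) gives
$$\langle W+p(D)-p(\widehat A),H\rangle\le\lambda\big(\|Q\|_*-\|Q+H\|_*\big).$$
Write $H=(\widehat A-D)+(D-Q)$. The slope bounds and $\|W\|\le\lambda$ imply
$$\ell_pe^2-L_pe\beta\le\lambda\big(\|H\|_*+\|Q\|_*-\|Q+H\|_*\big).\tag{6}$$

Let $\Pi$ be the orthogonal projection onto $\ker Q$, and set $H_2=\Pi H\Pi$ and $H_1=H-H_2$. Then $\operatorname{rank}H_1\le2R$, $\|H_1\|_F\le\|H\|_F$, and $\|Q+H_2\|_*=\|Q\|_*+\|H_2\|_*$. The right side of (6) is thus at most $2\lambda\|H_1\|_*\le2\lambda\sqrt{2R}\,(e+\beta)$. It follows that
$$e^2\le C(\beta^2+\lambda^2R)\le Cn^2\frac{\log N}{\sqrt N}.$$
After clipping, the exceptional event adds at most $2n^{-2}$ to the risk.

**Runtime.** A gradient step of size $1/L_p$ on the smooth part of (1) contracts Frobenius distances by the factor $1-\ell_p/L_p$. Soft-thresholding singular values at $\lambda/L_p$ is nonexpansive. The composition of these two maps has fixed point $\widehat A$. Starting from zero, $O(\log n)$ iterations reach inverse-polynomial accuracy on the event above. ∎

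## E LOWER BOUNDS AND THE DICHOTOMY

### E.1 Placing a graph in a polyhedron

Let $q=\dim T\ge2$ and $\theta=1/(16q+4)$.

**Lemma E.1 (Realization).** Let $G$ be a finite connected graph embedded piecewise linearly in $T$. Give it positive edge lengths for which its diameter, including interior points of edges, is at most $4\theta$. Then its path metric extends to a geodesic metric on $T$ that induces the topology and has diameter at most one.

*Proof.* Divide the lengths by $4\theta$, so that $G$ has diameter at most one. Subdivide $T$ so that $G$ is a subcomplex. Extend a spanning tree of $G$ to a spanning tree of the 1-skeleton. Give the new tree edges total length at most one, and give all other edges outside $G$ length one. A simple path that leaves $G$ and returns must traverse one of the latter edges, so no shortcut is created. Every point of the 1-skeleton is within two of $G$.

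Now fill the simplices in order of dimension. For a simplex $\omega$, give $\partial\omega$ the length metric already defined on it. Realize $\omega$ as the product $\partial\omega\times[0,1]$, capped by the Euclidean cone of radius one over $\partial\omega$. A path that stays in the product parts projects to the previous skeleton without gaining length. A path from that skeleton to a cap and back has length at least two. Distances on $G$ are therefore unchanged.

Each new point is within two of the previous skeleton. The final compact length space is geodesic and has diameter at most $4q+1$. Multiply its metric by $4\theta$. ∎

A star with any number of arms embeds in a triangle. Giving the arms length $\theta/2$ shows that $\mathfrak M(T)$ realizes every probability measure on finitely many points at mutual distance $\theta$. We call these points *leaves*.

### E.2 Proof of Theorem 3.3

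*Part 1.* Let $\mu$ be uniform on $K=\lceil8L_p^2N/\log N\rceil$ leaves, and fix $u\ne v$. Let $P_1$ and $P_0$ be the laws of the data given $X_u=X_v$ and $X_u\ne X_v$, respectively.

Under both conditions, the points other than $X_u$ are independent and uniform. Moving $X_u$ from $X_v$ to a uniformly chosen different leaf changes the means of $1+2(n-2)/K$ observations on average. Each change contributes Kullback–Leibler divergence at most $sL_p^2/2$. By convexity,
$$\mathrm{KL}(P_1\|P_0)\le L_p^2(1+N/K)\le L_p^2+\tfrac18\log N.\tag{7}$$

For the event $E=\{\widehat D_{uv}<\theta/2\}$ we have
$$\mathbb E(\widehat D_{uv}-D_{uv})^2\ge\frac{\theta^2}4\Big(\frac{P_1(E^c)}K+\frac{P_0(E)}2\Big).$$
If the left side were below $\theta^2/(8K)$, then $P_1(E)>1/2$ and $P_0(E)<1/K$. Data processing would give $\mathrm{KL}(P_1\|P_0)\ge\frac12\log K-\log2$, contradicting (7) for large $N$. Summing over pairs proves the claim.

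*Part 2.* Suppose a polynomial-time estimator has risk at most $n^{-1/2-2\gamma}$. We may assume that $0<\gamma<1/4$ and that its entries lie in $[0,1]$. Put
$$K=\lceil n^{1/2+\gamma}\rceil-1,\qquad\kappa=\frac n{2K}\asymp n^{1/2-\gamma}.$$

Take $K$ heavy leaves of mass $1/(2K)$ each, and $n^4$ light leaves sharing the remaining mass equally. Read the data as a graph in which $uv$ is an edge when $Z_{uv}=p(0)$. The joint law of this graph and $D$ is within total variation $n^{-2}$ of the following model:

- Each vertex independently joins one of the classes $V_1,\dots,V_K$, with probability $1/(2K)$ each, or joins no class.
- Pairs inside a class are edges and have distance zero.
- All other pairs are independent fair coins and have distance $\theta$.

The risk in this model is at most $2n^{-1/2-2\gamma}$.

Given a planted clique instance, independently place each vertex in one of $V_2,\dots,V_K$, with probability $1/(2K)$ each, or leave it unplaced. Keep the input on pairs of unplaced vertices. Make each new class a clique, and resample every other pair with a fair coin.

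Under the planted law, let $V_1$ be the set of unplaced vertices of the hidden clique. A vertex belongs to it with probability $\frac{K+1}{2K}\cdot\frac1{K+1}=\frac1{2K}$. The output therefore follows exactly the model above.

Run the estimator and set $\widehat V_u=\{v:\widehat D_{uv}<\theta/2\}$. Each misclassified pair contributes at least $\theta^2/4$ to the squared error. The classes are exchangeable, so
$$\mathbb E\sum_{u\in V_1}|\widehat V_u\triangle V_1|\le\frac{Cn^{3/2-2\gamma}}K=o(\kappa^2).$$
With probability tending to one, $|V_1|=(1+o(1))\kappa$ and some $u$ satisfies $|\widehat V_u\triangle V_1|=o(\kappa)$.

Declare "planted" if some $\widehat V_u$ has at least $\kappa/2$ vertices and edge density at least $3/4$ in the input graph. Under the planted law this happens with probability tending to one. In $G(n,1/2)$, Hoeffding's inequality bounds the probability that any such set exists by
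$$\sum_{m\ge\kappa/2}n^me^{-m(m-1)/16}=o(1).$$
This contradicts Hypothesis PC.

*Part 3.* A branched polyhedron contains three triangles joined along an edge, and every finite graph embeds piecewise linearly in this three-page book (Atneosen, 1968). Embed the complete graph on $n^3$ nodes. Give its edges independent lengths, uniform on $\{\theta,2\theta\}$. Each edge is then a shortest path, and the diameter is at most $4\theta$. Apply Lemma E.1, and let $\mu$ be uniform on the nodes.

With probability at least $1/2$, the sampled nodes are distinct. Given such a sample, the entries $D_{uv}$ with $u<v$ are independent, and each is observed at most once through Gaussian noise. Each entry therefore has Bayes squared error at least a positive constant. The worst-case risk is at least the Bayes risk. ∎

### E.3 Proof of Corollary 3.4

The branched case is Theorem 3.3(3). Suppose $T$ is not branched. Then every component of a vertex link is a point, an arc or a circle. Split each vertex into one copy for each component of its link. This turns $T$ into a finite disjoint union $T'$ of segments and compact surfaces, possibly with boundary.

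All finite graphs embedded in $T'$ embed in one fixed closed surface. A graph embedded in $T$, after subdivision at the vertices of $T$ that it contains, arises from such a graph by a bounded number of vertex identifications. Each identification can be realized after adding one handle. Thus $T$ has finite genus, and Theorems 3.2(1) and 3.3(1) give the two bounds. ∎
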